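# A Complete Product Method for Linear Mediation Analysis with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The product method estimates a mediated effect by fitting linear equations and multiplying their coefficients along causal paths. Unobserved confounding biases the usual fit. We ask whether some other fit makes the method correct for every path-specific effect that is identified throughout the linear model, and we show that one does. A single semidefinite program, which does not depend on the effect of interest, returns coefficients whose path sums estimate all such effects at rate $N^{-1/2}$, uniformly over bounded parameters. This holds when individual coefficients are weakly identified or unidentified, and for effects that are not differentiable functions of the covariance matrix. The construction also gives finite-sample confidence intervals that are valid for every path-specific effect, and shrink at the same rate for every identified one. Thus an effect is either Lipschitz in the covariance matrix on bounded parameter sets, or can take every real value at some covariance matrix. A graphical condition separates the two cases.

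---

A study that finds an effect of a treatment on an outcome usually goes on to ask how the effect is transmitted. In the social sciences the most common tool for this is the product method (Wright, 1921; Baron & Kenny, 1986). Each variable is regressed on its direct causes, and the coefficients are multiplied along the paths of interest.

Shpitser (2013) explained how unobserved confounding defeats this method, even when all relationships are linear. He then solved the non-parametric identification problem, extending work of Pearl (2001) and Avin, Shpitser and Pearl (2005). A path-specific counterfactual is identified exactly when the total effect is identified and there is no *recanting district*.

In a linear model, however, the effect really is a sum of products of coefficients. Only the fit is at fault. This suggests a question. *Is there one way of fitting the coefficients whose products accurately estimate every identified path-specific effect?* As in the non-parametric theory, "identified" will mean identified in all models with the given graph.

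There are three reasons for doubt. First, an effect may be identified although its coefficients are not. Second, identification does not ordinarily imply a parametric rate. A number $x$ is determined by $x^3$, yet an error of $N^{-1/2}$ in $x^3$ can cause an error of $N^{-1/6}$ in $x$. Third, the equations that the coefficients must satisfy can encode arbitrary systems of quadratic equations (Dörfler, van der Zander, Bläser & Liśkiewicz, 2024).

We show that the answer is nevertheless yes, and that the fit can be found by convex programming.

The closest earlier result is that of Drton, Foygel and Sullivant (2011). They characterized the graphs in which *all* coefficients are identified, and showed that the coefficients are then rational functions of the covariances. Shpitser, Evans and Richardson (2018) embedded every acyclic linear model in a model of this kind. Other criteria identify coefficients at almost all parameter values (Foygel, Draisma & Drton, 2012; Kumor, Cinelli & Bareinboim, 2020). The associated results on stability and inference impose non-degeneracy conditions (Sankararaman, Louis & Goyal, 2019; Mareis, Sturma & Drton, 2026), and standard inference fails near degenerate parameters (Dufour, 1997). Our result covers every acyclic graph and every bundle of paths, and makes no assumption on the strength of any instrument.

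Section 2 describes the model and an identified effect that no regression formula recovers. Section 3 introduces the new fit, Section 4 states the main theorem, and Section 5 concludes. Proofs are in the supplementary materials.

## 2. Path-Specific Effects in Linear Structural Equation Models

Let $\mathcal G$ be an acyclic directed mixed graph with nodes $1,\dots,n$, numbered so that $u\to x$ implies $u<x$. Two distinct nodes form an *unconfounded pair* if no bidirected edge joins them. The linear model is

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\epsilon_v .$$

The errors have mean zero and a positive definite covariance matrix $\Omega$, which vanishes on unconfounded pairs. Put $\Lambda=(\lambda_{uv})$ and $\Gamma=(I-\Lambda)^{-1}$. The covariance matrix of $X$ is $\Sigma=\Gamma^\top\Omega\Gamma$.

All paths below are directed. We regard a path as a monomial, namely the product of its coefficients. Thus $\Gamma_{uv}$ is the sum of all paths from $u$ to $v$.

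Fix a set of treatments and an outcome $y$. A *proper causal path* leads from a treatment to $y$ and meets no other treatment. For a bundle $\pi$ of such paths, the $\pi$-specific effect of raising each treatment by one unit is

$$\theta_\pi(\Lambda)=\sum_{p\in\pi}p(\Lambda).$$

The effect is *identified* if any two parameter values $(\Lambda,\Omega)$ with the same $\Sigma$ give the same $\theta_\pi$. Since Gaussian errors are allowed, this is equivalent to identification from the full observed distribution.

For $B\ge1$, let $\Theta_B$ be the set of parameter values for which all $|\lambda_{uv}|\le B$ and all eigenvalues of $\Sigma$ lie in $[1/B,B]$. Every parameter value belongs to some $\Theta_B$.

### A Problem with Regression Formulas

Suppose a randomized drug $a$ causes toxicity $l$. Toxicity affects health $y$ both directly and through adherence $m$. It also shares one unobserved cause with adherence, and another with health:

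$$a\to l\to m\to y,\qquad l\to y,\qquad l\leftrightarrow m,\qquad l\leftrightarrow y. \tag{1}$$

We want the effect along $a\to l\to m\to y$. The district containing $l$ is recanting, so this effect is not identified non-parametrically. We will see that it is identified in the linear model. Even so, no smooth formula computes it.

**Proposition 1.** *For this effect there is no function $F$, differentiable at the identity matrix, such that $\theta_\pi=F(\Sigma)$ throughout the model.*

Regression coefficients are smooth functions of $\Sigma$. The proposition therefore rules out every sum, difference and product of them, whatever variables are adjusted for.

## 3. The Convex Product Method

### Fitting the Coefficients

Let $\Psi$ be an estimate of $\Sigma$. Let $L$ be a matrix with an indeterminate $L_e$ for each arrow $e$ and zeros elsewhere. The covariances of the residuals are the quadratic polynomials

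$$Q=(I-L)^\top\Psi(I-L).$$

In the spirit of Anderson and Rubin (1949), we would like to find all coefficients that make $Q_{ux}$ small on unconfounded pairs. They form a non-convex set, which we enlarge by the moment relaxation of Lasserre (2001).

Fix $B\ge1$ and a tolerance $\delta\ge0$. Call a linear functional $\tilde E$ on polynomials in $L$ of degree at most four *feasible* if $\tilde E[1]=1$ and

$$
\begin{aligned}
\tilde E[g^2]&\ge0 &&\text{for all } g \text{ of degree at most two},\\
\tilde E[(B^2-L_e^2)\,\ell^2]&\ge0 &&\text{for all arrows } e \text{ and all affine } \ell,\\
\tilde E[Q_{ux}^2]&\le\delta^2 &&\text{for all unconfounded pairs } u,x.
\end{aligned}\tag{2}
$$

These are semidefinite constraints whose size is polynomial in the size of the graph. Define

$$R(\Psi,\delta)=\{\tilde E[L]:\tilde E\text{ is feasible}\}.$$

By the Cauchy–Schwarz inequality, (2) bounds every moment of degree $j$ by $B^j$. Hence $R(\Psi,\delta)$ is compact and convex, and its members have entries bounded by $B$. It contains every $\Lambda$ with entries bounded by $B$ that has $|Q_{ux}(\Lambda)|\le\delta$ on unconfounded pairs, because evaluation at such a $\Lambda$ is feasible.

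The *convex product method* finds the least $\delta^*$ for which $R(\Psi,\delta^*)$ is non-empty, takes any $\hat\Lambda$ in this set, and reports $\theta_\pi(\hat\Lambda)$. This requires one semidefinite program, which is the same for all $\pi$. We do not ask that $\hat\Lambda$ be close to the true coefficients, or even that it make the residual covariances small.

### An Error Bound Computed from the Data

A *tail* of $\pi$ is a path $\beta$, possibly the single node $y$, such that $p\beta\in\pi$ for some path $p$ of positive length. Let $f_\beta$ be the sum of all such $p$.

Fix $\hat\Lambda\in R(\Psi,\delta)$. Let $L^{(v)}$ be the matrix obtained from $\hat\Lambda$ by replacing column $v$ with column $v$ of $\hat\Lambda-L$. For a tail $\beta$ starting at $v$, put $\ell_\beta=f_\beta(L^{(v)})$. This is a known affine function of $L$. Changing the factors of each path one at a time gives

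$$\theta_\pi(\hat\Lambda)-\theta_\pi(L)=\sum_\beta \ell_\beta(L)\,\beta(L).$$

Write $|\beta|$ for the number of arrows in $\beta$. Then for every $\Lambda\in R(\Psi,\delta)$,

$$|\theta_\pi(\hat\Lambda)-\theta_\pi(\Lambda)|\le r_\pi,\qquad\text{where}\quad r_\pi=\sum_\beta B^{|\beta|}\max_{R(\Psi,\delta)}|\ell_\beta| . \tag{3}$$

Each maximum takes two semidefinite programs. Shpitser (2013) specifies a bundle as the set of all proper causal paths made of green arrows. For such a bundle $\ell_\beta$ depends only on the first node of $\beta$, so $2n$ programs suffice however many paths there are.

## 4. Estimating Arbitrary Path-Specific Effects

The bound (3) is always valid. We now determine when it is small.

**Definition 2 (funnel).** A set of nodes $S$ is a *funnel* with *root* $v\in S$ if the induced graph $\mathcal G_S$ is connected by bidirected edges, and every node of $S$ has a directed path to $v$ within $S$.

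Funnels are the node sets of the C-trees of Shpitser and Pearl (2006). They are also the subgraphs in the criterion of Drton et al. (2011). What matters for us is how paths enter them.

An *entrance* of $S$ is a node $w\notin S$ with a child in $S$. A *route* from $w$ is a path that starts at $w$ and has all its other nodes in $S$. The *gate* of $w$ is the smallest node of $S$ that lies on every route from $w$ to the root. It is a one-node version of the cutsets used by Kumor et al. (2020). The *fan* of $w$ is the set of routes from $w$ to its gate.

A *fan segment* of a path is a subpath that belongs to a fan. Distinct fan segments of a path share no arrow, as we check in the supplement.

**Definition 3 (recanting funnel).** Let $p$ be a path with an arrow into the root of $S$, and let $q_1,\dots,q_c$ be all its fan segments. For each $j$ choose a member $q'_j$ of the same fan as $q_j$. For $J\subseteq\{1,\dots,c\}$, let $p_J$ be $p$ with $q_j$ replaced by $q'_j$ for every $j\in J$. The funnel *recants* for $\pi$ if, for some such choices,

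$$\sum_{J}(-1)^{|J|}\,\mathbf 1[p_J\in\pi]\ne0. \tag{4}$$

When $c=0$, this says that a path of $\pi$ reaches the root without using a fan. When $c=1$, it says that $\pi$ distinguishes two members of one fan. For a bundle given by green arrows, the sum in (4) factorizes. In that case $S$ recants exactly when some path of $\pi$ has an arrow into the root and has no fan segment whose whole fan is green.

**Theorem 4 (completeness of the convex product method).** *For any graph $\mathcal G$ and bundle $\pi$, the following are equivalent.*

*(a) The effect $\theta_\pi$ is identified.*

*(b) No funnel recants for $\pi$.*

*(c) For all $B,K\ge1$ there is a constant $C$ such that $r_\pi\le C\delta$ whenever $\Psi$ has its eigenvalues in $[1/K,K]$, $\delta\ge0$, and $\hat\Lambda\in R(\Psi,\delta)$.*

*(d) For all $B\ge1$ there is a constant $C$ such that any two parameter values in $\Theta_B$ satisfy*
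$$|\theta_\pi(\Lambda)-\theta_\pi(\Lambda')|\le C\,\|\Sigma-\Sigma'\| .$$

*If these conditions fail, then some Gaussian distribution in the model is compatible with every real value of $\theta_\pi$.*

**Corollary 5 (estimates and intervals).** *Take $N$ independent observations from a model in $\Theta_B$ with $E\epsilon_v^4\le\kappa$ for all $v$. Let $\Psi$ be their second moment matrix, and let $\hat\Lambda$ be the fit of the convex product method. For $0<\alpha<1$, compute $r_\pi$ at the tolerance $\max\{\delta^*,\,n\sqrt{\kappa/(\alpha N)}\}$.*

*(i) With probability at least $1-\alpha$, the intervals $\theta_\pi(\hat\Lambda)\pm r_\pi$ cover the true effects for all bundles $\pi$ simultaneously.*

*(ii) If $\theta_\pi$ is identified, then*
$$E\big(\theta_\pi(\hat\Lambda)-\theta_\pi(\Lambda)\big)^2\le \frac CN,\qquad E\,r_\pi^2\le\frac C{\alpha N},$$
*where $C$ depends only on $\mathcal G,\pi,B$ and $\kappa$.*

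To report a valid interval, the analyst does not need to know $C$ or to check condition (b).

As an example, consider graph (1). A funnel with one node never recants, since the arrow into its root is a fan with one member. The other funnels are $\{l,m\}$, $\{l,y\}$ and $\{l,m,y\}$. In each of them $a\to l$ is a fan with one member, so the terms of (4) cancel in pairs. The effect in Proposition 1 can therefore be estimated at rate $N^{-1/2}$, however weakly the drug affects toxicity.

If we add the arrow $a\to m$ and keep the same bundle, then the fan of $a$ in $\{l,m\}$ consists of $a\to m$ and $a\to l\to m$. That funnel now recants.

Condition (b) holds for every effect that meets the non-parametric criterion. To see this, suppose $S$ recants. If $S$ contains a treatment, then $S$ and its root form a hedge, so the total effect is not identified non-parametrically (Shpitser & Pearl, 2006). Otherwise $c\ge1$ in (4), and there are two proper causal paths that differ in one fan segment, exactly one of which is in $\pi$. Their second nodes coincide or both lie in $S$. This gives a recanting district.

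The theorem also extends the criterion of Drton et al. (2011). A funnel with two or more nodes recants for any single arrow from inside it to its root. So all coefficients are identified exactly when there is no such funnel.

Finally, (c) does not require $\Psi$ to lie in the model. If supposedly unconfounded errors have covariances of size at most $\varepsilon$, the proof of the corollary gives a root mean squared error of order $\varepsilon+N^{-1/2}$. Weak instruments therefore cannot amplify a small omitted confounder without limit when the effect is identified.

## 5. Conclusions

In linear models, the product method can be repaired by changing the fit alone. One convex fit serves every identified path-specific effect, for any number of treatments and any pattern of unobserved confounding. It attains the parametric rate, even for effects that no combination of regression coefficients can express.

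Two features of the result cannot be improved. Proposition 1 shows that "Lipschitz" cannot be replaced by "differentiable". Its proof also shows that, without a bound on the coefficients, an identified effect may have no uniformly consistent estimator.

Our constants may grow quickly with the size of the graph. We also prove no rate for effects that are identified only at almost all parameter values, although our intervals remain valid for them. It would be useful to characterize the bundles that have a smooth formula, since ordinary normal approximations apply to those.

---

# Supplementary Materials

## Overview

We first translate Definition 3 into a statement about polynomials. We then prove soundness, the implication (b) ⇒ (c). The uncertainty left by the constraints (2) may have several orders of magnitude. We show that each order determines a funnel, and that these funnels are nested. Condition (b) lets us write each $f_\beta$ in terms of products of fans, whose sizes telescope to $\delta$. Next we prove completeness: a recanting funnel yields a covariance matrix compatible with every value of the effect. The remaining proofs come last.

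## A Note on Notation

Let $P_v$ be the real vector space spanned by the paths of positive length that end at $v$. Its elements are polynomials in $\Lambda$, and $g[p]$ denotes the coefficient of the path $p$ in $g$. For a funnel $S$ with root $v$, define

$$Z_S=\{\Lambda:\ \Gamma_{uv}\neq0\text{ if and only if }u\in S\},\qquad W_S=\{g\in P_v:\ g=0\text{ on }Z_S\}.$$

For an entrance $w$, let $\rho_w$ be the sum of its fan. We use two elementary facts.

*Cutting at the gate.* Let $d$ be the gate of $w$, and let $k\in S$ with $k\ge d$. A route from $w$ to $k$ extends to a route to $v$, so it contains $d$. Cut each path from $w$ to $k$ at its first node after $w$ that is $d$ or lies outside $S$. This gives

$$\Gamma_{wk}=\rho_w\,\Gamma_{dk}+\sum_{u\notin S,\ u<k}h_u\,\Gamma_{uk}, \tag{5}$$

where each $h_u$ is a sum of paths from $w$ to $u$.

*Exchanging fan segments.* The first arrow of a fan segment is its only arrow that starts outside $S$. So if two fan segments of a path share an arrow, they start at the same entrance. They then end at the same gate, and are equal. It follows that exchanging one segment within its fan neither creates nor destroys any other. The paths in $P_v$ thus fall into *exchange classes*, each of which is a Cartesian product of $c\ge0$ fans.

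## Fans and Vanishing Polynomials

**Lemma 6.** *Let $S$ be a funnel with root $v$. For $g\in P_v$ the following are equivalent.*

*(i) $g\in W_S$.*

*(ii) $g$ is a linear combination of concatenations $p'\rho_wp''$, where $w$ is an entrance and $p',p''$ are paths, possibly of length zero.*

*(iii) $\sum_J(-1)^{|J|}g[p_J]=0$ for every path $p\in P_v$ and all choices of the $q'_j$ in Definition 3.*

*Proof.* (ii) ⇒ (iii). The coefficient function of $p'\rho_wp''$ is supported on one exchange class, and on that class it does not depend on one of the coordinates. So its alternating sums vanish.

(iii) ⇒ (ii). Regard $g$ as a function on one exchange class. Let $\Pi_j$ be the operator that fixes the $j$th argument at a chosen member of its fan. Condition (iii) gives $\prod_j(1-\Pi_j)g=0$. If $c=0$, then $g$ vanishes on the class. Otherwise, expanding the product writes $g$ as a signed sum of functions, each independent of some argument. Such functions have the form in (ii).

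(ii) ⇒ (i). On $Z_S$, equation (5) with $k=v$ reads $0=\rho_w\Gamma_{dv}$, and $\Gamma_{dv}\ne0$.

(i) ⇒ (ii). For non-zero numbers $b_u$, the rescaling $\lambda_{ux}\mapsto b_u\lambda_{ux}/b_x$ preserves $Z_S$ and multiplies a path from $u$ to $v$ by $b_u/b_v$. So we may assume that all paths in $g$ have the same first node.

Let $A$ be the affine space defined by

$$\sum_{x\in S}\lambda_{ux}=1\quad(u\in S\setminus\{v\}),\qquad\sum_{x\in S}\lambda_{ux}=0\quad(u\notin S).$$

Downward induction on $u$ shows that $\Gamma_{uv}=\mathbf 1[u\in S]$ on $A$. Hence $g$ vanishes on $A$, and from now on we use only this. The coefficients of arrows that end outside $S$ are free coordinates on $A$. So we may also assume that all paths in $g$ use the same set of these arrows.

Such a path consists of the fixed arrows together with a sequence of runs. The $i$th run is any path from a fixed node $w_i$ to a fixed node $z_i$, all of whose arrows end in $S$. It involves only rows $w_i,\dots,z_i-1$ of $\Lambda$, and these sets of rows are disjoint.

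The space $A$ is a product over rows. Evaluation on $A$ is therefore a tensor product of the evaluation maps for the separate runs. The kernel of a tensor product of linear maps is spanned by tensors with one factor in the corresponding kernel. So it suffices to treat one run.

Let $h$ be a linear combination of runs from $w$ to $z$ that vanishes on $A$. We show that it is zero or a combination of terms $\rho_wp''$. A *selection* $\phi$ picks a child $\phi(s)\in S$ for every $s\in S\setminus\{v\}$. Setting $\lambda_{s\phi(s)}=1$, and all other coefficients to zero, gives a point of $A$.

If $w\in S$, then each run is followed by some selection. Evaluating at that selection shows that the coefficient of the run is zero.

Suppose instead that $w$ is an entrance, with gate $d$. For a child $x\in S$ of $w$, consider the path that takes $w\to x$ and then follows $\phi$. Let $H(x,\phi)$ be the coefficient in $h$ of its initial part ending at $z$, or zero if it misses $z$. For distinct children $x,x'\in S$ we may also set $\lambda_{wx}=1$ and $\lambda_{wx'}=-1$ and stay in $A$. Hence $H$ does not depend on $x$.

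We claim that $H$ does not depend on $\phi(s)$ for any $s<d$. Otherwise take the least $s$ on which it depends. Some route from $w$ to $v$ avoids $s$. Without changing $H$, we can make $x$ and the selections at nodes below $s$ follow this route. The path then skips $s$, so $\phi(s)$ is irrelevant. This is a contradiction.

If $z<d$, we can likewise make the path skip $z$ without changing $H$. So $H=0$, and therefore $h=0$. If $z\ge d$, then every run passes through $d$, and by the claim its coefficient depends only on the part after $d$. So $h$ is a combination of terms $\rho_wp''$. ∎

Fan exchanges leave the part of a path after the root unchanged. Lemma 6 therefore gives

$$S\text{ does not recant}\iff f_\beta\in W_S\text{ for every tail }\beta\text{ starting at the root of }S. \tag{6}$$

We next treat several funnels at once. Let $S_0\supseteq S_1\supseteq\dots\supseteq S_m=\{v\}$ be funnels with root $v$, not necessarily distinct. The *level* $\operatorname{lev}(u)$ is the number of indices $i$ with $u\in S_i$. Thus $u\in S_i$ exactly when $\operatorname{lev}(u)>i$.

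Take a path in $P_v$, indices $0=i_0<i_1<\dots<i_c=m+1$, and arrow-disjoint subpaths $q_0,\dots,q_{c-1}$. Suppose that each $q_j$ belongs to a fan of $S_{i_j}$ whose gate has level $i_{j+1}$. Replacing each $q_j$ by the sum of that fan gives an element of $P_v$, which we call a *covering product*.

**Lemma 7.** *The covering products span $W_{S_0}\cap\dots\cap W_{S_m}$.*

*Proof.* First we check that they lie in the intersection. Let $i_j\le i<i_{j+1}$ and $\Lambda\in Z_{S_i}$. Then $\Gamma_{uv}=0$ for $u\notin S_{i_j}$. The gate $d$ of the $j$th fan lies in $S_i$, so $\Gamma_{dv}\ne0$. By (5), the sum of that fan vanishes.

For spanning we use a leading-term argument, as in Bergman (1978). Order the children of each node so that the greatest, called *preferred*, has the highest level. Order the paths in $P_v$ by their first node, and then by the children they take where they first diverge.

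Every entrance of $S_i$, and every node of $S_i\setminus\{v\}$, has its preferred child in $S_i$. So the greatest member of a fan of $S_i$ is the one that always takes the preferred child. Levels do not decrease along this member.

Let $g\ne0$ lie in the intersection, and let $p$ be its greatest path. For each $i$, some fan segment of $p$ with respect to $S_i$ is the greatest member of its fan. If not, take the $q'_j$ in Lemma 6(iii) to be those greatest members. Every $p_J$ with $J\neq\emptyset$ then exceeds $p$. The alternating sum equals $g[p]\ne0$, a contradiction.

Put $i_0=0$. Given $i_j\le m$, choose such a segment $q_j$ for $S_{i_j}$, and let $i_{j+1}>i_j$ be the level of its gate. Stop on reaching $m+1$. The arrows of $q_j$ end at nodes with levels in $(i_j,i_{j+1}]$, so the chosen segments are arrow-disjoint.

The resulting covering product has greatest path $p$, with coefficient one. Subtracting $g[p]$ times this product from $g$ leaves an element of the intersection whose paths are all smaller than $p$. Induction completes the proof. ∎

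## The Soundness Proof

Assume (b). It suffices to prove (c) for $\delta>0$, since $R(\Psi,0)\subseteq R(\Psi,\delta)$. Constants in $O(\cdot)$ depend only on $\mathcal G,\pi,B$ and $K$.

We follow the general strategy of turning a low-degree proof of identifiability into an estimator (see Raghavendra, Schramm & Steurer, 2018). On polynomials of degree at most two, define the seminorm

$$\|g\|=\max\{\tilde E[g^2]^{1/2}:\tilde E\text{ is feasible}\}.$$

By (2) and the Cauchy–Schwarz inequality, it satisfies

$$\|1\|=1,\qquad\|Q_{ux}\|\le\delta,\qquad\|L_e\ell\|\le B\|\ell\|,\qquad|\ell(\Lambda)|\le\|\ell\|, \tag{7}$$

for unconfounded pairs $u,x$, affine $\ell$, and $\Lambda\in R(\Psi,\delta)$. In particular, $\|\ell'\ell\|=O(\|\ell\|)$ if $\ell'$ is affine with bounded coefficients.

Put

$$T=(I-\hat\Lambda)^{-1}(I-L),\qquad\hat\Omega=Q(\hat\Lambda),\qquad\tau_{uk}=\|T_{uk}\|.$$

Then $Q=T^\top\hat\Omega T$. The matrix $T$ is upper triangular with unit diagonal. Its entries are affine with bounded coefficients, and $T(\hat\Lambda)=I$. The eigenvalues of $\hat\Omega$ lie between two positive constants. However, $\hat\Omega$ need not be small on unconfounded pairs.

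For $\eta\ge\delta$, write $u\prec k$ if $u<k$ and $\tau_{uk}>\eta$. Let $S_\eta(k)$ consist of $k$ and all nodes $u$ with a chain $u\prec\dots\prec k$. By construction,

$$\tau_{uj}\le\eta\quad\text{whenever }j\in S_\eta(k)\text{ and }u\notin S_\eta(k). \tag{8}$$

**Lemma 8.** *There is a constant $M>1$ with the following property. If $\eta\ge\delta$ and no $\tau_{uk}$ lies in $(\eta,M\eta]$, then every $S_\eta(k)$ is a funnel with root $k$.*

*Proof.* The constants below do not depend on $M$, and we take $M$ larger than all of them. A bound $\tau_{uk}=O(\eta)$ then implies $\tau_{uk}\le\eta$.

*Directed paths.* Suppose $u\prec k$ and there is no arrow $u\to k$. The identity $(I-\hat\Lambda)T=I-L$ gives

$$T_{uk}=\sum_{x:\ u\to x,\ x<k}\hat\lambda_{ux}T_{xk}.$$

So some child $x$ of $u$ satisfies $x\prec k$, since otherwise $\tau_{uk}=O(\eta)$. Repeating this gives a path from $u$ to $k$ within $S_\eta(k)$. Concatenating such paths along chains handles every node of $S_\eta(k)$.

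*Bidirected connectivity.* Use induction on $k$. Write $S=S_\eta(k)$, and suppose that $D$ is a bidirected component of $\mathcal G_S$ that does not contain $k$. For $j\in D$, the set $S_\eta(j)\subseteq S$ is connected by induction, so it lies in $D$. Hence $\tau_{uj}\le\eta$ for $j\in D$ and $u\notin D$.

Let $Y=\hat\Omega T$, whose entries are affine with bounded coefficients. For $j\in D$ and $x\in S\setminus D$, the pair $j,x$ is unconfounded, and

$$Q_{jx}=Y_{jx}+\sum_{u\in D,\ u<j}T_{uj}Y_{ux}+\sum_{u\notin D}T_{uj}Y_{ux}.$$

By (7), the left side and the last sum have seminorm $O(\eta)$. Taking the nodes $j\in D$ in increasing order, we obtain $\|Y_{jx}\|=O(\eta)$. Evaluating at $\hat\Lambda$, where $T=I$, we also obtain $\hat\Omega_{jx}=O(\eta)$.

Now consider column $k$. For $j\in D$,

$$Y_{jk}=\sum_{u\in D}\hat\Omega_{ju}T_{uk}+\sum_{u\in S\setminus D}\hat\Omega_{ju}T_{uk}+\sum_{u\notin S}\hat\Omega_{ju}T_{uk}.$$

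The left side and the second sum have seminorm $O(\eta)$ by the bounds just proved. So does the third sum, by (8). Since $\hat\Omega_{DD}$ has a bounded inverse, $\tau_{jk}=O(\eta)$ for all $j\in D$. Thus no $j\in D$ satisfies $j\prec k$.

On the other hand, take $u\in D$ and a chain from $u$ to $k$, with last step $j\prec k$. The connected set $S_\eta(j)\subseteq S$ contains both $u$ and $j$, so $j\in D$. This is a contradiction. ∎

**Choosing the scales.** Consider the set consisting of $\delta$ and all $\tau_{uk}\ge\delta$. Call an element $\eta$ of this set a *gap* if no element lies in $(\eta,M\eta]$. List the gaps as $\eta_0<\dots<\eta_m$. The last is the largest element of the set.

The set has at most $n^2+1$ elements, so every element $\tau$ has a gap in $[\tau,M^{n^2}\tau]$. Consequently,

$$\eta_0=O(\delta),\qquad\text{and}\qquad\tau_{uk}>\eta_{i-1}\ \Longrightarrow\ \tau_{uk}\ge M^{-n^2}\eta_i\quad(1\le i\le m). \tag{9}$$

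Fix a tail $\beta$ with first node $v$, and put $S_i=S_{\eta_i}(v)$. By Lemma 8 these are funnels with root $v$, and $S_0\supseteq\dots\supseteq S_m=\{v\}$.

**Bounding the fans.** Let $w$ be an entrance of $S_i$ with gate $d$, and let $k\in S_i$ with $k\ge d$. Since $T=I+(I-\hat\Lambda)^{-1}(\hat\Lambda-L)$, column $k$ of $(I-L^{(k)})^{-1}$ equals column $k$ of $T$.

Evaluate (5) at $L^{(k)}$. The factors $h_u$ involve only columns before $k$, so they are bounded constants. By (8),

$$\|\rho_w(L^{(k)})\,T_{dk}\|=O(\eta_i). \tag{10}$$

If $d=v$, take $k=v$. Since $T_{vv}=1$, this gives

$$\|\rho_w(L^{(v)})\|=O(\eta_i). \tag{11}$$

If $d\ne v$, put $i'=\operatorname{lev}(d)$, so that $i<i'\le m$. Since $d\in S_{i'-1}$, there is a node $k\in S_{i'-1}\subseteq S_i$ with $k>d$ and $\tau_{dk}>\eta_{i'-1}$. The fan involves only columns up to $d$. Hence $\rho_w(L^{(k)})$ and $\rho_w(L^{(v)})$ both equal the constant $\rho_w(\hat\Lambda)$. By (9) and (10),

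$$|\rho_w(L^{(v)})|=O(\eta_i/\eta_{i'}). \tag{12}$$

**Multiplying the bounds.** By (6), $f_\beta$ lies in every $W_{S_i}$. By Lemma 7 it is a linear combination of covering products. There are finitely many possible chains of funnels of length at most $n^2+1$. We may fix one such combination for each chain and each tail, so the coefficients are $O(1)$.

Evaluate a covering product at $L^{(v)}$. Its last fan has gate $v$, contains all its arrows into $v$, and obeys (11). Its other fans obey (12). Its remaining arrows contribute bounded constants. Its seminorm is therefore

$$O\!\left(\frac{\eta_{i_0}}{\eta_{i_1}}\cdot\frac{\eta_{i_1}}{\eta_{i_2}}\cdots\frac{\eta_{i_{c-2}}}{\eta_{i_{c-1}}}\cdot\eta_{i_{c-1}}\right)=O(\eta_0)=O(\delta).$$

Hence $\|\ell_\beta\|=O(\delta)$ for every tail. The last inequality in (7) now gives $r_\pi=O(\delta)$, which proves (c). ∎

## The Completeness Proof

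Suppose a funnel $S$ with root $v$ recants. By (6), there are a tail $\beta$ starting at $v$ and a matrix $\Lambda\in Z_S$ with $f_\beta(\Lambda)\neq0$. Neither property involves the columns after $v$. In those columns, give coefficient one to the arrows of $\beta$ and zero to all others.

Let $\Lambda_t$ be $\Lambda$ with column $v$ multiplied by $1+t$. Then

$$\theta_\pi(\Lambda_t)=\theta_\pi(\Lambda)+t\,f_\beta(\Lambda),$$

which takes every real value. It remains to find one covariance matrix compatible with all $\Lambda_t$. We adapt the Laplacian construction of Drton et al. (2011, Lemma 5).

Put $S'=S\setminus\{v\}$ and $\zeta=(\Gamma-I)e_v$, where $e_v$ is the $v$th unit vector. The support of $\zeta$ is exactly $S'$. Choose a spanning tree $\mathcal T$ of $S$ made of bidirected edges. Define $\Omega$ by the quadratic form

$$\xi^\top\Omega\xi=\sum_{\substack{\{u,x\}\in\mathcal T\\u,x\in S'}}\Big(\frac{\xi_u}{\zeta_u}-\frac{\xi_x}{\zeta_x}\Big)^2+\sum_{u:\ \{u,v\}\in\mathcal T}\xi_u^2+\sum_{u\notin S'}\xi_u^2 .$$

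If the form vanishes, then $\xi$ is zero outside $S'$ and at the tree neighbors of $v$. It is then zero along the whole tree. So $\Omega$ is positive definite. Its off-diagonal entries are supported on $\mathcal T$. Only the second sum contributes to $\Omega\zeta$, so this vector is supported on the tree neighbors of $v$.

Let $\Sigma=\Gamma^\top\Omega\Gamma$. Since $\Gamma(I-\Lambda_t)=I-t\zeta e_v^\top$, we have

$$\Omega_t:=(I-\Lambda_t)^\top\Sigma(I-\Lambda_t)=(I-t\zeta e_v^\top)^\top\,\Omega\,(I-t\zeta e_v^\top).$$

This matrix is positive definite. It differs from $\Omega$ only in row and column $v$, where $(\Omega_t)_{uv}=\Omega_{uv}-t(\Omega\zeta)_u$ for $u\ne v$. Its off-diagonal entries are therefore also supported on $\mathcal T$.

So every $(\Lambda_t,\Omega_t)$ belongs to the model. With Gaussian errors, all of them induce the same observed distribution. This proves (a) ⇒ (b), and the last assertion of Theorem 4. ∎

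## Remaining Proofs

**The rest of Theorem 4.** Assume (c), and take two parameter values in $\Theta_B$. Put $\Psi=\Sigma$. On unconfounded pairs, $Q(\Lambda)$ vanishes and $Q(\Lambda')$ agrees with $(I-\Lambda')^\top(\Sigma-\Sigma')(I-\Lambda')$. So both $\Lambda$ and $\Lambda'$ lie in $R(\Sigma,\delta)$ for some $\delta=O(\|\Sigma-\Sigma'\|)$. Applying (3) and (c) with $\hat\Lambda=\Lambda$ proves (d). Finally, (d) implies (a), because any two parameter values lie in a common $\Theta_B$. ∎

**Corollary 5.** Let $\Lambda$ be the true coefficient matrix. Let $\delta_0$ be the largest $|Q_{ux}(\Lambda)|$ over unconfounded pairs, or zero if there are none. Each such $Q_{ux}(\Lambda)$ is an average of $N$ independent copies of the mean-zero variable $\epsilon_u\epsilon_x$. Hence $E\delta_0^2\le n^2\kappa/N$. Also $\Lambda\in R(\Psi,\delta_0)$, so $\delta^*\le\delta_0$ and $\hat\Lambda\in R(\Psi,\delta_0)$.

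By Markov's inequality, $\delta_0\le n\sqrt{\kappa/(\alpha N)}$ with probability at least $1-\alpha$. On this event, (3) gives coverage for all bundles. This proves (i).

For (ii), note that the observed variables have bounded fourth moments. By Chebyshev's inequality, the eigenvalues of $\Psi$ lie in $[1/(2B),2B]$ outside an event of probability $O(1/N)$. When they do, (3) and Theorem 4(c), applied at tolerance $\delta_0$, bound the estimation error by $C\delta_0$. Applied at the tolerance of the corollary, Theorem 4(c) bounds $r_\pi$ by $C\max\{\delta_0,n\sqrt{\kappa/(\alpha N)}\}$. On the exceptional event both quantities are bounded by a constant, since all coefficients involved are bounded by $B$. Taking second moments proves (ii). ∎

**Proposition 1.** Let $X_a,\xi_1,\xi_2,\xi_3$ be independent standard normal variables. For $\gamma\in\mathbb R^3$, put

$$X_l=\gamma_1X_a+\xi_1,\qquad X_m=\gamma_2X_a+\xi_2,\qquad X_y=\gamma_3X_a+\xi_3 .$$

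The covariance matrix $\Sigma(\gamma)$ is polynomial in $\gamma$, and $\Sigma(0)=I$.

When $\gamma_1\neq0$, this distribution belongs to the model of graph (1). To see this, set $t=\gamma_2/\gamma_1$ and $b=\gamma_3/(\gamma_1(1+t^2))$, and take

$$\lambda_{al}=\gamma_1,\qquad\lambda_{lm}=t,\qquad\lambda_{ly}=b,\qquad\lambda_{my}=tb.$$

The errors are $\epsilon_l=\xi_1$, $\epsilon_m=\xi_2-t\xi_1$ and $\epsilon_y=\xi_3-b\xi_1-tb\,\xi_2$. They are independent of $X_a$, and $\operatorname{Cov}(\epsilon_m,\epsilon_y)=tb-tb=0$, as required. The effect is

$$\theta_\pi=\gamma_1t^2b=\frac{\gamma_2^2\,\gamma_3}{\gamma_1^2+\gamma_2^2}. \tag{13}$$

This function is homogeneous of degree one. If $F$ were differentiable at $I$, then (13) would be the derivative of $F(\Sigma(\cdot))$ at zero in the direction $\gamma$. It would then be linear in $\gamma$, which it is not. ∎

The same family shows why a bound on the coefficients is needed. At $\gamma=(\varepsilon,\varepsilon,1)$ the effect is $1/2$, and at $\gamma=(\varepsilon,0,1)$ it is $0$. As $\varepsilon\to0$, the two Gaussian distributions converge to the same non-singular limit. Hence no estimator of this identified effect is uniformly consistent over the unrestricted model.
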